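# Step-Sizes Alone Bring Block Gradient Descent for PCA to Almost the Lanczos Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyze Riemannian gradient descent for the top-$k$ eigenspace of a real symmetric $n\times n$ matrix with relative gap $\Delta$. For $k=1$ and a constant step-size, Xu and Li proved the rate $O(\frac{1}{\max\{\Delta,\epsilon\}}\log\frac n\epsilon)$, and they left the block case open. We show that the block method can be almost quadratically faster than this. With an explicit, predetermined sequence of positive scalar step-sizes, it converges from a random start in $O(\Delta^{-1/2-o(1)}\log n+\Delta^{-1/2}\log\frac1\epsilon)$ iterations, for every $k$. Without information on the gap, it approximates all $k$ leading eigenvalues within $\epsilon$ in $\epsilon^{-o(1)}\log n/\sqrt{\max\{\Delta,\epsilon\}}$ iterations. No momentum, deflation, restart or injected noise is used. The exponent $1/2$ is optimal among all matrix-vector algorithms. In contrast, projected gradient descent needs $\Omega(\frac1\Delta\log\frac1\epsilon)$ iterations under every choice of nonnegative step-sizes.

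## 1 Introduction

The leading $k$ principal components of a symmetric matrix $A\in\mathbb R^{n\times n}$ solve the non-convex problem

$$\min_{X\in\mathbb R^{n\times k},\ X^\top X=I}\ f(X)=-\tfrac12\operatorname{tr}(X^\top AX).\tag{1}$$

Xu and Li [1] divide its solvers into projection methods, such as the power iteration, and search methods, such as Riemannian gradient descent (RGD). For $k=1$ they proved that RGD matches the power iteration, with or without a gap. Their work raises two questions.

The first, which they pose explicitly, is the block case. For $k=1$ the iterate is a polynomial in $A$ applied to the initial vector. For $k>1$ the Rayleigh quotient is a matrix, and this representation is lost. A step multiplies the overlap with the leading eigenvectors entrywise by a rank-two array, which need not even preserve invertibility. It is therefore unclear how long a random start can linger near saddle points.

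The second is how far search can outrun projection. Xu and Li observe that larger step-sizes can give RGD a better contraction factor than the power iteration, whereas projected gradient descent has no such advantage.

We answer the two questions together:

- For every $k$, randomly initialized RGD attains the gap-dependent rate of block Lanczos, up to a subpolynomial factor, through its step-sizes alone (Theorem 1).
- A schedule that does not know the gap attains the corresponding rate in $\max\{\Delta,\epsilon\}$ (Theorem 2).
- Projected gradient descent cannot be accelerated by nonnegative step-sizes, so the two methods are polynomially separated (Proposition 8).

The main step replaces the missing polynomial representation. A trajectory that is still unstable at a late time must be exponentially sensitive to its start. On the other hand, RGD nearly preserves low rank of differences between subspaces, and this makes its average sensitivity much smaller. Hence late instability is rare.

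## 2 Related Work

Block Krylov iteration achieves square-root rates with and without a gap [2]. For block RGD, Xu and Gao [3] obtained a quadratic dependence on $1/\Delta$. Alimisis and Vandereycken [4] obtained a linear dependence from starts in a gap-independent neighborhood of the solution. Alimisis, Vary and Vandereycken [5] reached the square-root dependence locally by adding momentum. Table 1 compares these guarantees. General results on saddle points do not give our rate: gradient descent avoids strict saddles almost surely [6], but may take exponential time to do so [7].

Table 1: Riemannian gradient methods for Problem (1).

| | Block size | Start | Momentum | Gap dependence |
|---|---|---|---|---|
| Xu and Li [1] | $1$ | random | no | $\Delta^{-1}$ |
| Alimisis and Vandereycken [4] | any | local | no | $\Delta^{-1}$ |
| Alimisis et al. [5] | any | local | yes | $\Delta^{-1/2}$ |
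| This work | any | random | no | $\Delta^{-1/2-o(1)}$ |

Chebyshev step-sizes for convex quadratics are due to Young [8]. Their stable orderings were studied by Lebedev and Finogenov [9] and by Agarwal, Goel and Zhang [10]. We treat a Chebyshev cycle as one long stable step, an idea from stabilized Runge–Kutta methods (see [11]). Full acceleration by step-sizes does not extend to general nonlinear problems. For smooth strongly convex functions, the silver schedule has exponent about $0.786$ in the condition number [12], and this is almost optimal [13].

Two further ideas guided our proof, although we use no theorem from either source. Controlling the length of an iterated curve by its approximate algebraic degree goes back to Yomdin [14]. Measuring that degree by a commutator with the Hilbert transform comes from the theory of Hankel operators [15].

## 3 Notions and Notations

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $A$, and let $1\le k<n$. We assume that an upper bound on $\lambda_1-\lambda_n$ is known, and scale so that $\lambda_1-\lambda_n\le1$. Put $\Delta=\lambda_k-\lambda_{k+1}$. Let $V_k$ and $V_{-k}$ hold the leading and remaining eigenvectors, and put $P_*=V_kV_k^\top$. The spectral norm is $\|\cdot\|$, and $C,c$ denote positive absolute constants.

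With $\operatorname{orth}$ denoting any orthonormal basis of the column space, the two methods are

$$\text{PGD:}\quad X_{t+1}=\operatorname{orth}(X_t+\eta_tAX_t),$$
$$\text{RGD:}\quad X_{t+1}=\operatorname{orth}\big(X_t+\eta_t(I-X_tX_t^\top)AX_t\big).$$

Both start from an orthonormalized standard Gaussian matrix. We track $P_t=X_tX_t^\top$. RGD is unchanged by shifting $A$, so in its analysis we take $\lambda_k=\Delta/2=-\lambda_{k+1}$. Then $\|A\|\le1$.

**One step.** Complete $X$ to an orthogonal matrix $[X\ X_\perp]$ and set

$$M=X^\top AX,\qquad B=X_\perp^\top AX_\perp,\qquad R=X_\perp^\top AX.$$

The next subspace and its orthogonal complement are spanned by $Y=X+\eta X_\perp R$ and $Y_\perp=X_\perp-\eta XR^\top$. Hence one RGD step is

$$F_\eta(P)=(I+\eta[A,P])\,P\,(I+\eta[A,P])^{-1},\qquad [A,P]=AP-PA.\tag{2}$$

**Instability.** A tangent vector at $P$ has the form $\xi=X_\perp zX^\top+Xz^\top X_\perp^\top$. In the coordinate $z$, the negative Riemannian Hessian of $f$ is $\mathcal Lz=Bz-zM$. Define

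$$\rho(P,\xi)=\frac{\langle z,\mathcal Lz\rangle}{\|z\|_F^2}=\frac{2\operatorname{tr}(\xi^2(I-2P)A)}{\|\xi\|_F^2},\qquad \kappa(P)=\max_\xi\rho(P,\xi)=\lambda_{\max}(B)-\lambda_{\min}(M).$$

The *pull-back* of a tangent vector under a smooth map is its image under the adjoint of the derivative. The Ritz values $\mu_1\ge\dots\ge\mu_k$ are the eigenvalues of $M$. Weyl's inequality for $P(A+I)P$ shows that they are $4$-Lipschitz in $P$. Likewise, $\kappa$ is $8$-Lipschitz.

**Windows.** For $w>0$, let $\Pi_+,\Pi_0,\Pi_-$ be the spectral projectors of $A$ for $(w,\infty)$, $[-w,w]$ and $(-\infty,-w)$. Let $\mathcal G_w$ be the set of rank-$k$ orthogonal projectors with $P\Pi_+=\Pi_+$ and $P\Pi_-=0$. It is invariant under RGD.

If $w<\Delta/2$, then $\mathcal G_w=\{P_*\}$. Otherwise RGD on $\mathcal G_w$ is RGD for the *window problem*, in which $A$ is restricted to the range of $\Pi_0$. This problem has norm at most $w$, the same $\Delta$, and the same $\kappa$. Put

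$$\hat P=\Pi_++\Pi_0P\Pi_0,\qquad r_w(P)=\|P-\hat P\|_F.$$

The *rounding* $\operatorname{rd}_w(P)$ is the spectral projector of $\hat P$ for $(\frac12,\infty)$.

**Step-sizes.** Given $h>0$, let $N\in\{1,2,4,\dots\}$ be minimal with $(2N^2+1)/3\ge h$, and put $\theta=3h/(2N^2+1)\le1$. A *cycle of length $h$* consists of the step-sizes

$$\theta/\beta_i,\qquad \beta_i=\sin^2\frac{\pi i}{2N},\qquad i=1,\dots,N,$$

with $i-1$ running in bit-reversed order. They sum to $h$ (see the proof of Lemma 7), and $N\le1+\sqrt{6h}$.

For an integer $J\ge1$ and $0<\delta\le\frac12$, set

$$\alpha=J^{-1/3},\qquad p=\frac{\alpha}{200},\qquad \omega=\Big(\frac{c_0\alpha}{4^{1/p}J}\Big)^{1/p},$$
$$L_0=C_0\Big(J^2+\log\frac n\delta\Big),\qquad L_j=(1+\alpha)^jL_0,\qquad \tau_j=2^jL_j,\qquad K=\Big\lceil\frac{400L_J}{\alpha\omega}\Big\rceil.$$

Here $c_0$ is a sufficiently small absolute constant, and $C_0$ is then a sufficiently large one. The *$(J,\delta)$-schedule* has stages $j=0,\dots,J$. Stage $j$ consists of $K$ cycles of length $h_j=\tau_j/K\le2^j$. The schedule depends on neither $A$ nor $k$.

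Since $\log(1/\omega)=O(J^{2/3})$, we have $K\le L_0e^{CJ^{2/3}}$. The number of iterations through stage $m$ is therefore at most

$$12K\,2^{m/2}\le e^{CJ^{2/3}}\,2^{m/2}\log\frac n\delta.\tag{3}$$

## 4 Gap-Dependent Analysis

**Theorem 1** *Let $0<\gamma\le1$ and $0<\epsilon,\delta\le\frac12$. There is a sequence of positive step-sizes, depending only on $(n,\gamma,\epsilon,\delta)$ and of length*

$$T=O\Big(\frac{1}{\sqrt\gamma}\Big(e^{C\log^{2/3}(2/\gamma)}\log\frac n\delta+\log\frac1\epsilon\Big)\Big),$$

*such that for all $A$ and $k$ with $\Delta\ge\gamma$, RGD satisfies $\|P_T-P_*\|_F\le\epsilon$ with probability at least $1-\delta$.*

Both of our theorems follow from the next statement, which assumes no gap.

**Proposition 3** *Run RGD with the $(J,\delta)$-schedule. With probability at least $1-\delta$, for every $m\le J$, the iterate at the end of stage $m$ is within Frobenius distance $e^{-L_0/2}$ of $\mathcal G_{8\cdot2^{-m}}$.*

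We need four lemmas, whose proofs are in the supplementary material. The first two concern short steps and will be applied to window problems.

**Lemma 4** *Let $\|A\|\le W$, and let the step-sizes satisfy $\eta_tW\le\frac1{20}$ and $\sum_{t<T}\eta_t=\tau$. Let $g\ge0$.*

*(a) Along the trajectory, $\lambda_{\min}(M)$ is nondecreasing and $\lambda_{\max}(B)$ is nonincreasing.*

*(b) If $\kappa(P_0)\le g$, then for every $w>0$,*
$$\|P_T-P_*\|_F\le2\sqrt n\,e^{-(\Delta/2-g)\tau},\qquad r_w(P_T)\le2\sqrt n\,e^{-(w/2-g)\tau}.$$

*(c) If $\rho(P_{t+1},\xi')\ge g$, then the pull-back $\xi$ of $\xi'$ satisfies $\rho(P_t,\xi)\ge g$ and $\|\xi\|_F\ge(1+\eta_tg)\|\xi'\|_F$.*

For $0<p\le1$, write $|Z|_p=\sum_i\sigma_i(Z)^p$, where the $\sigma_i$ are the singular values. For small $p$ this is a robust substitute for rank. It satisfies $|UZV|_p\le\|U\|^p\|V\|^p|Z|_p$, and McCarthy's inequality [16] gives $|Z+Z'|_p\le|Z|_p+|Z'|_p$. For a skew-symmetric $H$ that commutes with $A$, put

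$$\mathcal N_H(P)=|(I-P)HP|_p=\tfrac12\,|[H,P]|_p.$$

**Lemma 5** *In any dimension, let $\|A\|\le W$, $\eta_tW\le\omega\le c\,4^{-1/p}$ and $\sum_{t<T}\eta_t=\tau$. If $\kappa(P_0)\le g$ with $g\ge0$, then*

$$\mathcal N_H(P_T)\le\exp\big(pg\tau+C\omega^p(1+4^{1/p}W\tau)\big)\,\mathcal N_H(P_0).$$

**Lemma 6** *Let $Q=\operatorname{rd}_w(P)$ and $r=r_w(P)$.*

*(a) If $r<\frac12$, then $Q\in\mathcal G_w$ and $\|Q-P\|_F\le2r$.*

*(b) Let $w\le W$, $P\in\mathcal G_W$ and $r\le c$. Pulling back under the locally defined map $\operatorname{rd}_w:\mathcal G_W\to\mathcal G_w$ lowers $\rho$ by at most $Cr$ and multiplies the norm by at least $1-Cr$.*

*(c) In any dimension, $\|P-\hat P\|^p\le\frac14$ implies $\mathcal N_H(Q)\le4\mathcal N_H(P)$.*

**Lemma 7** *Let $Q\in\mathcal G_W$ have $\kappa(Q)\le g$ with $g\ge0$. Let $P$ be any rank-$k$ orthogonal projector, and put $d=\|P-Q\|_F$. Apply a cycle of length $h\le1/(50W)$ to both, obtaining $P'$ and $Q'$. With $\Xi=e^{C\log^2(2N)}$, if $d\le1/\Xi$ then*

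$$\|P'-Q'\|_F\le(\Gamma+\Xi d)\,d,\qquad \Gamma=e^{gh+h^2W^2}.$$

*If $Q=P_*$, $\theta=1$ and $\beta_1\le\Delta$, the same bound holds with $\Gamma=1/\pi$.*

**Proof of Proposition 3** Let $P_{(j)}$ be the iterate at the start of stage $j$, and let $P_{(J+1)}$ be the last iterate. Define the open sets of initial points

$$\mathcal E_m=\{P_0:\ \kappa(P_{(j)})<2\cdot2^{-j}\text{ for all }j\le m\}.$$

Every initial point lies in $\mathcal E_0$. Fix $m\le J$ and put

$$\Lambda=200\sum_{j\le m}L_j\le\frac{400L_m}{\alpha},\qquad W_j=\frac{\Lambda}{\tau_j}\ge200\cdot2^{-j}\quad(j\le m).$$

Then $h_jW_j=\Lambda/K\le\omega$. Thus every step of stage $j$ is short for the window problem on $\mathcal G_{W_j}$.

**Step 1: a shadow trajectory.** Let $Q_0=P_0$, which lies in $\mathcal G_{W_0}$ because $W_0\ge1$. Let $Q_j^+$ be the result of applying stage $j$ to $Q_j$, and put $Q_{j+1}=\operatorname{rd}_{W_{j+1}}(Q_j^+)$ for $j<m$. This trajectory depends on $m$ and is used only in the analysis.

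We claim that on $\mathcal E_m$ the shadow is within Frobenius distance $e^{-\Lambda/20}$ of the true iterate at every cycle boundary through stage $m$, and that

$$\kappa(Q_j)\le3\cdot2^{-j}\quad(j\le m),\qquad r_{W_{j+1}}(Q_j^+)\le e^{-\Lambda/10}\quad(j<m).\tag{4}$$

Argue by induction over cycles. The distance bound at the start of stage $j$ gives the first inequality in (4). By Lemma 4(a), this bound on $\kappa$ persists through the stage. Since $\tau_{j+1}\le4\tau_j$, Lemma 4(b) gives

$$r_{W_{j+1}}(Q_j^+)\le2\sqrt n\,e^{-\Lambda/8+3L_j}\le e^{-\Lambda/10}.$$

If the window is empty, the shadow equals $P_*$ and these assertions are immediate.

By Lemma 6(a), each rounding adds at most $2e^{-\Lambda/10}$ to the distance. All cycles have $\Xi\le e^{CJ^2}$, so the choice of $C_0$ ensures $(J+1)K\Xi e^{-\Lambda/20}\le1$. By Lemma 7, the product of the amplification factors of all cycles so far is at most

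$$\exp\Big(3\sum_{j\le m}L_j+(J+1)\omega\Lambda+1\Big)\le e^{\Lambda/40}.$$

The distance is therefore at most $2Je^{-\Lambda/10+\Lambda/40}\le e^{-\Lambda/20}$, which closes the induction. In particular, $\Psi:P_0\mapsto Q_m^+$ is a smooth map on $\mathcal E_m$.

**Step 2: failure forces a large derivative.** Let $m<J$ and $P_0\in\mathcal E_m\setminus\mathcal E_{m+1}$. Then $\kappa(P_{(m+1)})\ge2^{-m}$, so $\kappa(Q_m^+)\ge0.9\cdot2^{-m}$.

If $\Delta>8\cdot2^{-m}$, Lemma 4(b) gives $\|Q_m^+-P_*\|_F\le2\sqrt n e^{-L_m}$. Since $\kappa(P_*)=-\Delta$, this forces $\kappa(Q_m^+)<0$, so failure is impossible. In Steps 2 and 3 we may therefore assume

$$\Delta\le8\cdot2^{-m}.\tag{5}$$

All the windows are then nonempty.

Choose a unit tangent vector to $\mathcal G_{W_m}$ at $Q_m^+$ with $\rho\ge0.9\cdot2^{-m}$, and pull it back to $P_0$. By Lemma 4(c), stage $m$ multiplies its norm by at least

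$$\prod_t(1+0.9\cdot2^{-m}\eta_t)\ge e^{L_m/2}.$$

By (4) and Lemma 6(b), the roundings together lower $\rho$ by at most $CJe^{-\Lambda/10}<0.9\cdot2^{-m}$, and lose at most half the norm. Lemma 4(c) shows that the remaining steps lower neither quantity. Hence

$$\|D\Psi(P_0)\|\ge\tfrac12e^{L_m/2}\qquad\text{on }\mathcal E_m\setminus\mathcal E_{m+1}.\tag{6}$$

**Step 3: the derivative is small on average.** We prove that

$$\mathbb E\big[\mathbf 1_{\mathcal E_m}\|D\Psi\|\big]\le n^2e^{L_m/4}.\tag{7}$$

Take a uniformly random orthonormal frame $(x,y,x_2,\dots,x_k)$. Put

$$x(s)=x\cos s+y\sin s,\qquad y(s)=-x\sin s+y\cos s,$$

and let $P(s)$ project onto the span of $x(s),x_2,\dots,x_k$. Each $P(s)$ has the law of $P_0$, and

$$(I-P(s))P(s')=\sin(s'-s)\,y(s)x(s')^\top.\tag{8}$$

Fix an integer $\ell$ and set $s_i=\pi i/(2\ell)$ for $0\le i<2\ell$. Define a skew-symmetric matrix by

$$O_{ii'}=\frac1{\ell\sin(s_i-s_{i'})}\quad\text{if }i-i'\text{ is odd},\qquad O_{ii'}=0\quad\text{otherwise}.$$

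Up to row and column signs, its odd–even block has entries $\frac1\ell\sum_{t=0}^{\ell-1}e^{\mathrm i(2t-\ell+1)(s_i-s_{i'})}$. This is a product of two unitary Fourier matrices, so $\|O\|=1$.

Let $\mathcal I=\{i:P(s_i)\in\mathcal E_m\}$. We run all these starts together, as one problem with

$$\mathbf A=I_{\mathcal I}\otimes A,\qquad \mathbf Q_0=\bigoplus_{i\in\mathcal I}P(s_i),\qquad H=O_{\mathcal I,\mathcal I}\otimes I_n.$$

Here $H$ commutes with $\mathbf A$ and has norm at most one. RGD and rounding act block by block, producing direct sums $\mathbf Q_j$ and $\mathbf Q_j^+$ of the shadows.

By (8), the $(i,i')$ block of $(I-\mathbf Q_0)H\mathbf Q_0$ is $-y(s_i)x(s_{i'})^\top/\ell$ when $i-i'$ is odd, and is zero otherwise. This matrix has rank at most two and norm at most one. Thus $\mathcal N_H(\mathbf Q_0)\le2$, *however large $\ell$ is*.

By interlacing and (4), every block of $\mathbf Q_j$ satisfies

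$$\lambda_{\max}(B)\le\Delta/2+3\cdot2^{-j},\qquad \lambda_{\min}(M)\ge-\Delta/2-3\cdot2^{-j}.$$

With (5), this gives $\kappa(\mathbf Q_j)\le14\cdot2^{-j}$. Restricting to the window leaves $\mathcal N_H$ unchanged, because $H$ commutes with the spectral projectors. Apply Lemma 5 to each stage and Lemma 6(c) to each rounding. Altogether $\mathcal N_H$ grows by a factor of at most

$$\exp\Big(14p\sum_{j\le m}L_j+C(J+1)\omega^p(1+4^{1/p}\Lambda)+J\log4\Big)\le e^{L_m/4}.$$

Indeed, the three terms are at most $0.14L_m$, $Cc_0L_m$ and $0.05L_m$.

Let $Z=(I-\mathbf Q_m^+)H\mathbf Q_m^+$. Its singular values are at most one, so its nuclear norm is at most $|Z|_p\le2e^{L_m/4}$. The blocks $(i+1,i)$ occupy distinct block rows and columns, so their Frobenius norms sum to at most this nuclear norm. Also, $O_{i+1,i}\ge2/\pi$, and projectors of equal rank satisfy $\|(I-Q')Q\|_F=\|Q'-Q\|_F/\sqrt2$. Therefore

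$$\frac{\sqrt2}{\pi}\sum_{i:\ i,\,i+1\in\mathcal I}\|\Psi(P(s_{i+1}))-\Psi(P(s_i))\|_F\le2e^{L_m/4}.$$

All $2\ell-1$ pairs $(P(s_i),P(s_{i+1}))$ have the same law. Take expectations and let $\ell\to\infty$. Since $\mathcal E_m$ is open, Fatou's lemma gives

$$\mathbb E\big[\mathbf 1_{\mathcal E_m}\|D\Psi(P_0)\xi\|_F\big]\le e^{L_m/4},\qquad \xi=(xy^\top+yx^\top)/\sqrt2.$$

Given $P_0$, choose independent uniform orthonormal bases of its range and kernel. They produce an orthonormal basis of the tangent space, whose $k(n-k)$ members are each distributed as $\xi$. Bounding $\|D\Psi\|$ by the sum of the norms of their images proves (7).

**Step 4: conclusion.** By (6), (7) and Markov's inequality,

$$\Pr(\mathcal E_J^{\,c})\le\sum_{m<J}2n^2e^{-L_m/4}\le\delta.$$

On $\mathcal E_J$, fix any $m\le J$ and use its shadow. Lemma 4(b) gives $r_w(Q_m^+)\le2\sqrt ne^{-L_m}$ for $w=8\cdot2^{-m}$. By Lemma 6(a) and Step 1, the distance from $P_{(m+1)}$ to $\mathcal G_w$ is at most

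$$4\sqrt ne^{-L_m}+e^{-\Lambda/20}\le e^{-L_0/2}.\qquad\square$$

**Proof of Theorem 1** Use the $(J,\delta)$-schedule with $J=\lceil\log_2(32/\gamma)\rceil$. Since $8\cdot2^{-J}<\Delta/2$, Proposition 3 brings the iterate within $e^{-L_0/2}$ of $P_*$.

Append $\lceil\log_2(1/\epsilon)\rceil$ cycles with $\theta=1$, where $N$ is the least power of two that is at least $\pi/(2\sqrt\gamma)$. Then $\beta_1\le\gamma$ and $\Xi e^{-L_0/2}\le1/6$. By Lemma 7, each cycle multiplies the distance by at most $1/\pi+1/6<1/2$. The iteration count follows from (3). $\square$

**Remark 1** Simchowitz, El Alaoui and Recht [17] proved the following lower bound for $n\ge\operatorname{poly}(k/\gamma)$. On a distribution of matrices with relative gap $\Omega(\gamma)$, every adaptive randomized algorithm needs $\Omega(k\log n/\sqrt\gamma)$ matrix-vector products to reach relative objective error $c\gamma$. An RGD iteration uses $k$ products. Thus Theorem 1 has the optimal dependence on $k$ and $n$, and the optimal exponent of the gap.

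## 5 Gap-Independent Analysis

When the gap is tiny or zero, we measure accuracy through the Ritz values. The next guarantee holds for each of them separately.

**Theorem 2** *Let $0<\epsilon,\delta\le\frac12$, and run RGD with the $(J,\delta)$-schedule for $J=\lceil\log_2(32/\epsilon)\rceil$. For every $A$ and $k$, with probability at least $1-\delta$, the inequalities*

$$0\le\lambda_i-\mu_i\le\epsilon\qquad(i=1,\dots,k)$$

*hold at the end of a stage reached within*

$$T=O\Big(\frac{e^{C\log^{2/3}(1/\epsilon)}}{\sqrt{\max\{\Delta,\epsilon\}}}\log\frac n\delta\Big)$$

*iterations, and at the end of every later stage.*

**Proof** The lower inequalities follow from interlacing. Work on the event of Proposition 3. Let $m\le J$ satisfy $2^m\ge32/\max\{\Delta,\epsilon\}$, and put $w=8\cdot2^{-m}$. The Ritz values at the end of stage $m$ are within $4e^{-L_0/2}\le\epsilon/2$ of those of some $Q\in\mathcal G_w$.

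**Case 1:** $\Delta\ge\epsilon$. Then $w<\Delta/2$, so $Q=P_*$ and its Ritz values are exact.

**Case 2:** $\Delta<\epsilon$. The Ritz values of $Q$ include every eigenvalue above $w$, and the others lie in $[-w,w]$. Each is therefore within $2w\le\epsilon/2$ of the corresponding eigenvalue.

The smallest admissible $m$ has $2^m\le64/\max\{\Delta,\epsilon\}$. Now apply (3). $\square$

**Remark 2** The schedule in Theorem 2 is the same for all matrices, and benefits from a gap without being told about it. Knowing a lower bound on the gap, as in Theorem 1, makes the dependence on $\epsilon$ logarithmic.

## 6 Projection Versus Search

The comparison of contraction factors in [1] extends directly to a block lower bound for PGD.

**Proposition 8** *Let $n\ge k+2$, $0<\Delta\le\frac12$ and $A=\operatorname{diag}(I_k,(1-\Delta)I_{n-k-1},0)$. With probability at least $\frac12$, PGD satisfies $\|P_T-P_*\|_F\ge(1-\Delta)^T$ simultaneously for all $T$ and all nonnegative step-size sequences.*

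**Proof** Consider the $(1,1)$ entry of $(V_{-k}^\top X_t)(V_k^\top X_t)^{-1}$. Initially it has the standard Cauchy law, so its modulus is at least one with probability $\frac12$. Each step multiplies it by

$$\frac{1+\eta_t(1-\Delta)}{1+\eta_t}\ge1-\Delta.$$

The largest principal angle $\vartheta$ thus has $\tan\vartheta\ge(1-\Delta)^T$. Finally, $\|P_T-P_*\|_F\ge\sqrt2\sin\vartheta\ge\min\{1,\tan\vartheta\}$. $\square$

Optimizing over nonnegative step-sizes therefore leaves PGD with gap exponent $1$, while RGD reaches $1/2$. As its step-size grows, PGD saturates at a power iteration. RGD subtracts the current Rayleigh quotient, which centers the spectrum automatically and keeps long steps effective. Projection methods recover the exponent $1/2$ if they are also given spectral shifts or a Krylov recurrence.

## 7 Conclusions

Plain block RGD converges from a random start at almost the Lanczos rate, for every block size and with or without a gap. The bounds hold in exact arithmetic. The schedule's constants are far too large for direct use, and we claim no practical advantage over block Lanczos. Whether the subpolynomial factor can be reduced to a polylogarithm or a constant remains open.

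# Supplementary Material

We first compute the derivative of one step. Put $S=(I+\eta^2R^\top R)^{-1/2}$ and $S_\perp=(I+\eta^2RR^\top)^{-1/2}$. Use the orthonormal frames $YS$ and $Y_\perp S_\perp$ at the new point.

The variation $\dot X=X_\perp z$, $\dot X_\perp=-Xz^\top$ gives $\dot R=\mathcal Lz$ and

$$\dot Y=X_\perp(z+\eta\mathcal Lz)-\eta Xz^\top R.$$

The new tangent coordinate is $S_\perp Y_\perp^\top\dot YS$, so

$$DF_\eta(P)\,z=S_\perp\big(z+\eta\mathcal Lz+\eta^2Rz^\top R\big)S.\tag{9}$$

We write $\Theta_P\xi=P\xi(I-P)+(I-P)\xi P$ for the orthogonal projection onto the tangent space at $P$.

**Proof of Lemma 4** (a) For $\mu=\lambda_{\min}(M)$,

$$Y^\top(A-\mu I)Y=M-\mu I+\eta R^\top\big(2I+\eta(B-\mu I)\big)R\succeq0.$$

The orthogonal complement performs RGD for $-A$, which gives the assertion about $B$.

(b) Let $V$ consist of eigenvectors with eigenvalues at most $\lambda$, and choose $X$ so that $M$ is diagonal. Then $V^\top Y$ is obtained from $V^\top X$ by multiplying its entries by numbers in $[0,1-\eta(\lambda_{\min}(M)-\lambda)]$. Since $\|S\|\le1$, part (a) gives

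$$\|V^\top X_T\|_F\le\sqrt n\,e^{-(\lambda_{\min}(M_0)-\lambda)\tau}.\tag{10}$$

Dually, if the eigenvalues belonging to $V$ are at least $\lambda$, then

$$\|V^\top X_{T,\perp}\|_F\le\sqrt n\,e^{-(\lambda-\lambda_{\max}(B_0))\tau}.\tag{11}$$

As $\kappa(P_0)\le g$, either $\lambda_{\min}(M_0)\ge-g$ or $\lambda_{\max}(B_0)\le g$. One of (10) and (11) therefore yields

$$\|V_{-k}^\top X_T\|_F=\|V_k^\top X_{T,\perp}\|_F\le\sqrt ne^{-(\Delta/2-g)\tau}.\tag{12}$$

The common value equals $\|P_T-P_*\|_F/\sqrt2$, which proves the first bound.

For the second, the block structure of $P-\hat P$ gives

$$r_w(P)^2\le2\|\Pi_-X\|_F^2+2\|\Pi_+X_\perp\|_F^2.$$

If $\Delta>w$, use (12). Otherwise, interlacing and $\kappa(P_0)\le g$ give $\lambda_{\min}(M_0)\ge-w/2-g$ and $\lambda_{\max}(B_0)\le w/2+g$. Then use (10) with $\lambda=-w$ and (11) with $\lambda=w$.

(c) Let $z',z$ be the coordinates of $\xi',\xi$, and let $\mathcal L'$ be the operator at the new point. Put

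$$y=S_\perp z'S,\qquad u=(\mathcal L-g)y,\qquad E=\|R^\top y\|_F^2+\|yR^\top\|_F^2.$$

Note that $\|R\|\le W$ and $g\le\|\mathcal L'\|\le2W$. We have

$$\langle z',\mathcal L'z'\rangle=\operatorname{tr}\big(y^\top(Y_\perp^\top AY_\perp)yS^{-2}\big)-\operatorname{tr}\big(S_\perp^{-2}y(Y^\top AY)y^\top\big),$$

where $Y_\perp^\top AY_\perp\preceq B-1.95\eta RR^\top$ and $Y^\top AY\succeq M+1.95\eta R^\top R$. The $\eta^2$ terms of $S^{-2}$ and $S_\perp^{-2}$ contribute at most $\eta^2WE$. Thus

$$\langle z',\mathcal L'z'\rangle\le\langle y,\mathcal Ly\rangle-1.9\eta E.$$

Since $\|z'\|_F\ge\|y\|_F$, the hypothesis implies

$$\langle y,u\rangle\ge1.9\eta E.\tag{13}$$

Taking the adjoint in (9) gives $z=(1+\eta g)y+v$, where $v=\eta u+\eta^2Ry^\top R$. Also, $\|\eta^2Ry^\top R\|_F^2\le\eta^2E/400$. Consequently,

$$2\langle u,v\rangle\ge\eta\big(\|u\|_F^2-E/400\big),\qquad \langle v,(\mathcal L-g)v\rangle\ge-0.4\eta\big(\|u\|_F^2+E/400\big).$$

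Together with (13) and $1\le1+\eta g\le1.1$, these show that

$$\langle z,(\mathcal L-g)z\rangle=(1+\eta g)^2\langle y,u\rangle+2(1+\eta g)\langle u,v\rangle+\langle v,(\mathcal L-g)v\rangle\ge0.$$

For the norm, (13) and $|\langle y,Ry^\top R\rangle|\le E$ give

$$\langle y,z\rangle\ge(1+\eta g)\|y\|_F^2+0.9\eta^2E.$$

Moreover, $\|z'\|_F^2=\|y\|_F^2+\eta^2E+\eta^4\|R^\top yR^\top\|_F^2$. It follows that $\|y\|_F\|z'\|_F\le\|y\|_F^2+0.51\eta^2E$. Hence $\langle y,z\rangle\ge(1+\eta g)\|y\|_F\|z'\|_F$, and Cauchy–Schwarz finishes the proof. $\square$

**Proof of Lemma 5** Rescale so that $W=1$, and put $b=4^{1/p}$. Split the steps into at most $1+64b\tau$ consecutive groups, each with step-size sum at most $1/(32b)$. By Lemma 4(a), each group starts at a point $P$ with $\kappa(P)\le g$. It suffices to show that a group with sum $\sigma$ multiplies $\mathcal N_H$ by at most $e^{pg\sigma+C\omega^p}$.

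We compare the group with the linear map $e^{\sigma A}$. For a single step,

$$Y(I+\eta M)=\big(I+\eta A+\eta^2(I-P)APAP\big)X,$$

and $I+\eta M$ is invertible. The group therefore maps $\operatorname{range}P$ to $G\operatorname{range}P$, where

$$G=\prod_t\big(I+\eta_tA+\eta_t^2(I-P_t)AP_tAP_t\big),\tag{14}$$

with later factors on the left.

Consider formal series $\sum_wc_ww$ in words with letters $\mathsf A,\mathsf P$, subject only to $\mathsf P^2=\mathsf P$. Let $|w|$ count the letters $\mathsf A$ in $w$. The norm $\sum_w|c_w|b^{|w|}$ makes these series a Banach algebra. Substitution of $(A,P)$ is a contractive homomorphism from it to matrices.

Run recursion (2) in this algebra, starting from $\mathsf P$. As long as $\|\mathsf P_t\|\le2$, the inverse exists by a Neumann series, and

$$\|\mathsf P_{t+1}-\mathsf P_t\|=\big\|\eta_t[[\mathsf A,\mathsf P_t],\mathsf P_t](1+\eta_t[\mathsf A,\mathsf P_t])^{-1}\big\|\le32b\eta_t.$$

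Thus $\|\mathsf P_t\|\le2$ throughout the group. In the algebra norm, each factor in (14) differs from $e^{\eta_t\mathsf A}$ by at most $Cb^2\eta_t^2$. Telescoping gives

$$G=e^{\sigma A}+\sum_wc_w\,w(A,P),\qquad \sum_w|c_w|b^{|w|}\le Cb^2\sum_t\eta_t^2\le Cb\omega.\tag{15}$$

There are $2^{i+1}$ words with $|w|=i$. Each has at most $i+1$ letters $\mathsf P$, and its coefficient satisfies $|c_w|^p\le C\omega^p4^{-i}$. Since $[H,A]=0$, the Leibniz rule and McCarthy's inequality give

$$|[H,G]|_p\le C\omega^p\sum_{i\ge0}2^{i+1}(i+1)4^{-i}\,|[H,P]|_p\le C\omega^p\mathcal N_H(P).\tag{16}$$

Choose $U,U_\perp$ so that $X'=GXU$ and $X'_\perp=G^{-\top}X_\perp U_\perp$ have orthonormal columns. They span the new subspace and its complement, and

$$X_\perp'^{\top}HX'=U_\perp^\top\big(X_\perp^\top HX+X_\perp^\top G^{-1}[H,G]X\big)U.\tag{17}$$

Jensen's inequality gives $\|e^{\pm\sigma A}x\|\ge e^{\pm\sigma x^\top Ax}$ for unit $x$. By (15), $G^{\pm1}$ is within $Cb\omega$ of $e^{\pm\sigma A}$. Hence $\|G^{-1}\|\le2$ and

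$$\|U\|\,\|U_\perp\|\le(1+Cb\omega)\,e^{\sigma(\lambda_{\max}(B)-\lambda_{\min}(M))}\le(1+Cb\omega)e^{\sigma g}.$$

Apply $|\cdot|_p$ to (17), and use (16) and $b\omega\le(b\omega)^p=4\omega^p$. This gives the required factor. $\square$

**Proof of Lemma 6** (a) Weyl's inequality shows that $Q$ has rank $k$, and its definition then gives $Q\in\mathcal G_w$. It is the orthogonal projector nearest to $\hat P$ in Frobenius norm. Hence $\|Q-\hat P\|_F\le r$ and $\|Q-P\|_F\le2r$.

(b) Represent the spectral projector by the resolvent integral over the circle $|\zeta-1|=\frac12$. Its derivative at $Q$ is $\Theta_Q$. By the resolvent identity, its derivative at $\hat P$ differs from this by at most $Cr$, as an operator in Frobenius norm. The derivative of $\operatorname{rd}_w$ at $P$ is thus within $Cr$ of $\xi\mapsto\Theta_Q(\Pi_0\xi\Pi_0)$. The latter is the orthogonal projection onto $T_Q\mathcal G_w$.

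We have $T_Q\mathcal G_w\subseteq T_Q\mathcal G_W$. The orthogonal projections onto $T_Q\mathcal G_W$ and $T_P\mathcal G_W$ differ by at most $Cr$. Therefore a unit vector in $T_Q\mathcal G_w$ is within $Cr$ of its pull-back. The trace formula for $\rho$ gives the claim.

(c) Weyl's inequality gives $\|\hat P-Q\|\le\|\hat P-P\|$. Put $Z=(I-Q)HQ$. Since $\hat P$ commutes with $Q$,

$$(I-Q)[H,\hat P]Q=Z+Z(\hat P-Q)-(\hat P-Q)Z.$$

Also, $[H,\hat P]=\Pi_0[H,P]\Pi_0$. It follows that $|Z|_p\le2\mathcal N_H(P)+\frac12|Z|_p$. $\square$

**Proof of Lemma 7** We bound scalar products, then the linearized cycle, and finally the nonlinear remainder.

*Scalar products.* For an index set $\mathcal I$, put $q_{\mathcal I}(\lambda)=\prod_{i\in\mathcal I}(1-\lambda/\beta_i)$, and let $q$ be the full product. Write $\lambda=\sin^2\phi$ with $\phi\in[0,\pi/2]$, and put $\phi_i=\pi i/(2N)$. Comparing zeros and the value at zero gives

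$$q(\lambda)=\frac{\sin2N\phi}{2N\tan\phi}.$$

Thus $\sum_i1/\beta_i=-q'(0)=(2N^2+1)/3$. Also, $|q|\le1$ on $[0,1]$ and $|q|\le1/\pi$ on $[\beta_1,1]$. Below, $\|\cdot\|_\infty$ is taken on $[0,1]$. We will use

$$|\sin^2\psi-\sin^2\phi|\ge\sin^2(\psi-\phi)\qquad(\psi,\phi\in[0,\pi/2]).\tag{18}$$

The function

$$u(\psi)=\log\frac{|\sin^2\psi-\lambda|+N^{-2}}{\max\{\sin^2\psi,\beta_1\}}$$

has total variation $O(\log2N)$ on $[0,\pi/2]$. The mean of $\log|\sin^2\psi-\lambda|$ over this interval is $-\log4$ for every $\lambda\in[0,1]$. By (18), the mean of $u$ is therefore at most

$$\frac2\pi\int_0^{\pi/2}\log\Big(1+\frac1{N^2\sin^2(\psi-\phi)}\Big)d\psi\le\frac CN.$$

In bit-reversed order, an aligned dyadic block of $\ell$ steps has one angle $\phi_i$ in each of $\ell$ equal subintervals of $[0,\pi/2]$. The sum of $u(\phi_i)$ over the block is at most $\ell$ times the mean plus the total variation, hence $O(\log2N)$. Any run of consecutive steps is a union of $O(\log2N)$ such blocks. Its index set therefore satisfies

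$$\|q_{\mathcal I}\|_\infty\le e^{C\log^2(2N)}.\tag{19}$$

Next we allow a perturbation in every factor. Put $w=\theta W$, so that $N^2w\le\frac32hW\le0.03$. Let $i_0\in\mathcal I$ have the angle nearest to $\phi$. By (18), $|\beta_i-\lambda|\ge(i-i_0)^2/(4N^2)$ for $i\in\mathcal I$. Hence

$$\sum_{i\in\mathcal I\setminus\{i_0\}}\frac1{|\beta_i-\lambda|}\le14N^2.$$

Markov's polynomial inequality gives $|q_{\mathcal I}(\lambda)/(\lambda-\beta_{i_0})|\le\|q_{\mathcal I}'\|_\infty\le2N^2\|q_{\mathcal I}\|_\infty$. Consequently,

$$\prod_{i\in\mathcal I}\Big(\Big|1-\frac\lambda{\beta_i}\Big|+\frac w{\beta_i}\Big)\le e^{14N^2w}\big(|q_{\mathcal I}(\lambda)|+2N^2w\|q_{\mathcal I}\|_\infty\big).\tag{20}$$

For consecutive steps, this is at most $e^{C\log^2(2N)}$ by (19). For the full cycle and $\lambda\in[w,1]$, the left side is at most one. Indeed, every factor is at most one when $\lambda\le\beta_1$. Otherwise (20) gives $e^{0.42}(1/\pi+0.06)<1$.

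*Linearization.* Along the trajectory of $Q$, choose frames that contain the eigenvectors outside the window. Split the rows of $z$ into those below and inside the window, and its columns into those above and inside it. Since $R$ is supported inside the window, (9) acts separately on the four blocks:

- An entry with both indices outside is multiplied by $1-\eta\nu$, for a fixed $\nu\in[W,1]$.
- In a mixed block, the row or column belonging to an outside eigenvalue is multiplied by a matrix of norm at most $|1-\eta\nu|+\eta W$. Here $\nu\in[W,1]$ is the modulus of that eigenvalue.
- On the inside block, the derivative has norm at most $1+\eta\min\{g,2W\}+\eta^2W^2$, by Lemma 4(a).

Apply (20) with $\lambda=\theta\nu$. The derivative of the whole cycle has norm at most $e^{gh+h^2W^2}$. The derivative of any consecutive run has norm at most $\Xi_0=e^{C\log^2(2N)}$.

At $P_*$ with $\theta=1$, the whole cycle multiplies each entry by $q(\nu)$ for some $\nu\in[\Delta,1]$. Its derivative thus has norm at most $1/\pi$ if $\beta_1\le\Delta$, and (19) bounds its consecutive runs.

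*Remainder.* Formula (2) is defined for every symmetric $P$, and $\|(I+\eta[A,P])^{-1}\|\le1$ because $[A,P]$ is skew-symmetric. On $\{\|P\|\le1\}$, its second derivative in Frobenius norm is at most $C(1+\eta)^3\le CN^6$.

Let $E_t=P_t-Q_t$ be the difference of the two trajectories within the cycle. Idempotence gives $\|E_t-\Theta_{Q_t}E_t\|_F\le\|E_t\|_F^2$. Therefore

$$E_{t+1}=DF_{\eta_t}(Q_t)\Theta_{Q_t}E_t+O\big(N^6\|E_t\|_F^2\big).$$

If $CN^7\Xi_0^2d\le1$, induction gives $\|E_t\|_F\le2\Xi_0d$ throughout the cycle. Summing the remainders then gives

$$\|E_N\|_F\le\Gamma d+CN^7\Xi_0^3d^2.$$

Taking the constant in $\Xi$ large enough that $\Xi\ge CN^7\Xi_0^3$ completes the proof. $\square$
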